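# The Cost of Not Knowing the Norm in the Separation Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\text{find } x\in S,$$

where a convex set $S\subset\mathbb R^n$ is accessible only through a separation oracle. The number of oracle calls needed is governed by the geometry of $S$, measured from a reference point in an inner-product norm. We call such a point and norm a *frame*. Suppose that $K\ge2$ frames are supplied, and that the geometry of $S$ is bounded by a number $G$ in one of them, without our knowing which. Standard methods then lose a factor of $K$ or of $n$ against the $O(n\ln(nG))$ calls that suffice in the right frame.

We give a deterministic method that makes $O(n\ln(nG)\,\ln K\,\ln^2\min\{n,K\})$ calls, however different the frames are. Conversely, for $G\ge(320n)^2$ there are lists of $K$ frames on which even randomized methods need

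$$\Omega\big(n\ln G\cdot\min\{n,\ \ln K/\ln\ln 4K\}+n\ln K\big)$$

calls. Together with the classical centerpoint bound, this determines the worst-case complexity for such $G$ within a factor $O(\ln^3n)$, and within a constant when $K\ge\lfloor n/2\rfloor!$.

We also treat variables with separate unknown units. If $S$ contains a box of relative half-width $\delta\le\min\{1/n,2^{-12}\}$ about a point whose coordinates have magnitudes in $[1/R,R]$, $R\ge e$, the complexity is $\Theta(\min\{n\ln(R/\delta),\ n^2\ln(\delta^{-1}\ln R)\})$. Throughout, $n\ge2$ and only oracle calls are counted.

## 1 Introduction, Motivation, and Discussion

Our subject is the problem

$$\text{find } x\in S, \tag{1}$$

where $S\subset\mathbb R^n$ is convex and is given by a separation oracle. On input $\hat x$, the oracle either confirms that $\hat x\in S$, or returns $a\ne0$ and $\gamma$ such that $a^T\hat x\le\gamma<a^Tx$ for all $x\in S$. An algorithm has solved (1) when it obtains a confirmation. Its cost is its number of oracle calls.

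Freund and Vera [6] tied this cost to the geometry of $S$ relative to a reference point $\bar x$. They consider numbers $R,r>0$ such that

$$B(\bar x,R)\cap S\ \text{ contains a ball of radius } r, \tag{2}$$

and bound the cost from above and below in terms of $R/r$, $R$ and $1/r$. Their algorithm need not know $R$ or $r$. It must, however, be told the reference point and the inner product that defines the balls, and the geometry is very sensitive to that choice.

To make the choice explicit, call a pair $F=(\bar x,L)$, with $L$ a nonsingular matrix, a *frame*. Its norm is $\|L^{-1}x\|_2$. Define

$$G(S,F):=\inf\left\{\frac{1+R^2}{r}\ :\ R,r\text{ satisfy (2) in the norm of }F\right\}.$$

The fraction is at least $2$, and it lies between $\max\{R/r,R,1/r\}$ and twice the square of that maximum. So $\ln G(S,F)$ summarizes the three measures of [6].

**Example 1.1** *Let $S=[1,2]\times[10^{-6},2\cdot10^{-6}]$ and $\bar x=0$. Then $G(S,F)\le18$ for $L=\mathrm{diag}(1,10^{-6})$, while $G(S,F)\ge2\cdot10^6$ for $L=I$ and for $L=\mathrm{diag}(10^{-6},1)$.*

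One often has several plausible frames, coming from different scalings, preconditioners or previously solved instances. We therefore ask the following question. *Given frames $F_1,\dots,F_K$, how much more does it cost to solve (1) than it would if we knew which frame attains*

$$G_*:=\min_{k}G(S,F_k)\ ?$$

### 1.1 Discussion of Main Results

One frame is well understood. With a known bounding ball, the method of centers of gravity [10] makes $O(1+n\ln(R/r))$ calls, which is optimal when $R/r$ is large compared with $n$ [12]. Later work has reduced the arithmetic per call [9] and found the exact order for all aspect ratios [13]. Without a bounding ball, the lifting of [6] gives $O(n\ln(nG(S,F)))$ calls.

For $K$ frames we know of two applicable techniques.

- One can interleave $K$ runs, at a cost of $O(Kn\ln(nG_*))$ calls. Srinivas and Blum [15] analyze this strategy for general warm-start algorithms, and note that the factor $K$ cannot be avoided without further structure.
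- One can query centerpoints of a measure that covers all the frames, as in the framework of Basu and Oertel [1]. This costs $O(n^2\ln(nG_*)+n\ln K)$ calls (Proposition 2.1).

So the known overhead is $\min\{K,n\}$, apart from the additive term. In Section 2 we show that a deterministic method solves (1) in

$$O\big(n\ln(nG_*)\cdot\ln K\cdot\ln^2\min\{n,K\}\big)$$

calls (Theorem 2.1). It does not need to know $G_*$, and the bound does not depend on how the frames are related. For $K=n$, or for any larger polynomial in $n$, the overhead falls from $n$ to $O(\ln^3n)$.

The method rests on the following observation. After lifting to $\mathbb R^{n+1}$, each frame is a positive definite matrix, and matrices can be added. The set $S$ may look very bad in such a sum. However, the *cone of points not yet excluded by the oracle* looks good in every weighted sum of the frames that have not yet been refuted. We therefore cut in a single mixed frame. As frames are refuted the mixture must change, which forfeits some progress, and the main task is to keep this loss small.

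In Section 3 we show that an overhead is unavoidable and that it multiplies $\ln G_*$. For $G\ge(320n)^2$ there are $K$ frames on which every algorithm, randomized or not, needs

$$\Omega\left(n\ln G\cdot\min\left\{n,\frac{\ln K}{\ln\ln4K}\right\}+n\ln K\right)$$

calls for some $S$ with $G_*\le G$ (Theorem 3.1). These frames share their reference point and differ only by diagonal scaling. For such $G$, up to powers of $\ln n$, the worst-case complexity is therefore

$$n\ln G\cdot\min\{n,\ln K\}+n\ln K .$$

Roughly speaking, each of the first $n$ bits needed to name the right frame costs a full run of a cutting-plane method, and each further bit costs $n$ calls.

The same construction gives the exact order of the complexity when every variable has its own unknown unit and the relative precision is at most $\min\{1/n,2^{-12}\}$ (Theorem 3.2). Section 4 describes what remains open.

**Notation.** We assume $n,K\ge2$ and put $d:=n+1$. All implied constants are absolute, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the Löwner order. For $M\succ0$ let $E(M):=\{M^{1/2}v:|v|\le1\}$. The centered Gaussian law with covariance $M$ is $N(0,M)$.

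## 2 Upper Bounds on Complexity of (1) via Mixtures of Frames

We use two classical facts.

**Fact A** (Grünbaum [7]; in this form Lovász and Vempala [11]). *Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.*

**Fact B** (Rado [14]; see also [1]). *Every Borel probability measure on $\mathbb R^n$ has a centerpoint: a point such that every closed halfspace containing it has probability at least $1/(n+1)$.*

As in [6], we pass to a cone in one more dimension. Let $W\subset\mathbb R^d$ be the closure of $\{(\theta x,\theta):x\in S,\ \theta>0\}$. To a frame $F=(\bar x,L)$ attach the matrix

$$M_F:=A_FA_F^T,\qquad A_F:=\begin{pmatrix}L&\bar x\\0&1\end{pmatrix},$$

and write $M_k:=M_{F_k}$.

For $\Gamma\ge1$, call a closed convex cone $H\subset\mathbb R^d$ *$\Gamma$-thick in $M$* if there is $z\in E(M)$ with $z+\Gamma^{-1}E(M)\subset H$. In terms of the dual cone $H^*$, this inclusion is equivalent to

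$$v^Tz\ge\Gamma^{-1}\sqrt{v^TMv}\qquad\text{for all }v\in H^*. \tag{3}$$

Thickness is unaffected when $M$ is multiplied by a positive scalar.

**Lemma 2.1** *If $\Gamma\ge G(S,F)$, then $W$ is $\Gamma$-thick in $M_F$.*

**Proof:** After applying $A_F^{-1}$ we may assume $\bar x=0$, $L=I$ and $M_F=I$. Let $B(y,r)\subset S\cap B(0,R)$, so that $|y|+r\le R$. Let $(p,q)\in\mathbb R^n\times\mathbb R$ have norm at most $r/\sqrt{1+R^2}$. Then $1+q>0$, and

$$|p-qy|-rq\le|p|+R|q|\le r .$$

Hence $|(y+p)-(1+q)y|\le r(1+q)$, which gives $(y+p,1+q)\in W$. Dividing by $\sqrt{1+R^2}$ shows that $W$ contains a ball of radius $r/(1+R^2)$ whose center has norm at most $1$. Since $W$ is closed and the unit ball is compact, the conclusion passes to the infimum. ∎

Our measure of progress is the Gaussian size of a cone:

$$\Phi(\Sigma,H):=-\ln\Pr[X\in H],\qquad X\sim N(0,\Sigma).$$

It is nonnegative, and it increases when $H$ shrinks. For $\Sigma\succ0$ and $0\preceq\Sigma'\preceq\Sigma$ put

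$$\Delta(\Sigma,\Sigma'):=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\Sigma')\big).$$

If $\Sigma\succeq\Sigma'\succeq\Sigma''\succ0$, then $\Sigma^{-1}\preceq\Sigma'^{-1}$, and so

$$\Delta(\Sigma,\Sigma'')\le\Delta(\Sigma,\Sigma')+\Delta(\Sigma',\Sigma''). \tag{4}$$

Each direction contributes at most $1$ to $\Delta$, no matter how drastically it is contracted. The next lemma shows that, for thick cones, $\Delta$ still controls the progress lost in a change of matrix. This is why our bounds do not depend on how different the frames are.

**Lemma 2.2** *Let $H$ be $\Lambda$-thick in $\Sigma$, and let $0\preceq\Sigma'\preceq\Sigma$. Then*

$$\Phi(\Sigma',H)\ \ge\ \Phi(\Sigma,H)-2-\Delta(\Sigma,\Sigma')\ln(2d\Lambda). \tag{5}$$

*In particular,*

$$\Phi(\Sigma,H)\le2+d\ln(2d\Lambda). \tag{6}$$

**Proof:** By a linear change of variables assume $\Sigma=I$. Take $z$ with $|z|\le1$ and $B(z,1/\Lambda)\subset H$. Put $\varepsilon:=1/(2d\Lambda)$ and $z_0:=z/\sqrt d$.

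Let $X'\sim N(0,\Sigma')$, and let $Y$ be an independent Gaussian vector with mean $z_0$ and covariance $\varepsilon^2I$. The cone $H$ contains $B(z_0,1/(\Lambda\sqrt d))$. Markov's inequality applied to $|Y-z_0|^2$ therefore gives $\Pr[Y\notin H]\le d^2\varepsilon^2\Lambda^2=1/4$. As $H$ is closed under addition,

$$\Pr[X'+Y\in H]\ge\tfrac34\Pr[X'\in H]. \tag{7}$$

The vector $X'+Y$ has mean $z_0$ and covariance $V:=\Sigma'+\varepsilon^2I\preceq(1+\varepsilon^2)I$. Put $s:=1+\varepsilon^2+1/d$. By the Cauchy–Schwarz inequality, for every $x$,

$$\frac{|x|^2}{s}\le\frac{|x-z_0|^2}{1+\varepsilon^2}+d|z_0|^2\le(x-z_0)^TV^{-1}(x-z_0)+1 .$$

So the density of $X'+Y$ is at most $e^{1/2}s^{d/2}(\det V)^{-1/2}$ times the density of $N(0,sI)$.

We have $s^{d/2}\le e^{(d\varepsilon^2+1)/2}\le e^{5/8}$. For each eigenvalue $\sigma\in[0,1]$ of $\Sigma'$, concavity of the logarithm gives $\ln(\sigma+\varepsilon^2)\ge(1-\sigma)\ln\varepsilon^2$. Hence $(\det V)^{-1/2}\le\varepsilon^{-\Delta(I,\Sigma')}$. Finally, the cone $H$ has the same probability under $N(0,sI)$ as under $N(0,I)$. Combining these facts with (7),

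$$\Pr[X'\in H]\le\tfrac43e^{9/8}\,\varepsilon^{-\Delta(I,\Sigma')}\,e^{-\Phi(I,H)} .$$

Since $\frac43e^{9/8}<e^2$, this proves (5). Taking $\Sigma'=0$ gives (6). ∎

For comparison and later use, we record the bound that the centerpoint method of [1] gives in this setting.

**Proposition 2.1** *For any Borel probability measure $\nu$ on $\mathbb R^n$, problem (1) can be solved in at most $1+d\ln(1/\nu(S))$ calls. Given $K$ frames, it can be solved in $O(n^2\ln(nG_*)+n\ln K)$ calls.*

**Proof:** Query a centerpoint of $\nu$ conditioned on the open halfspaces returned so far. By Fact B, each unsuccessful call multiplies the measure of their intersection by at most $1-1/d$. The intersection always contains $S$, which proves the first claim.

For the second, let $\nu$ be the law of $w/\theta$, where $(w,\theta)\sim N(0,M_k)$ and $k$ is uniform. Lemma 2.1 and (6) give $\nu(S)\ge K^{-1}e^{-2}(2dG_*)^{-d}$. ∎

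To avoid the extra factor $n$, we mix matrices instead of measures. Given a set $P$ of indices and weights $\lambda_k>0$, define

$$\Sigma:=\sum_{k\in P}\lambda_kM_k,\qquad \ell_k:=\lambda_k\operatorname{tr}(\Sigma^{-1}M_k).$$

We call $\ell_k$ the *load* of $k$; it is a block leverage score. The loads sum to $d$. Also $\lambda_kM_k\preceq\ell_k\Sigma$, because the largest eigenvalue of a positive semidefinite matrix is at most its trace.

**Lemma 2.3** *Suppose $H$ is $\Gamma$-thick in $M_k$ for every $k$ in a subset $P_0\subset P$, and that the loads outside $P_0$ sum to at most $1/2$. Then $H$ is $2d\Gamma$-thick in $\Sigma$.*

**Proof:** Put $N_k:=\lambda_kM_k/\ell_k$, so that $N_k\preceq\Sigma$ and $\sum_{k\in P}\ell_kN_k=\Sigma$. The hypothesis on the loads gives $\sum_{k\in P_0}\ell_kN_k\succeq\Sigma/2$. By (3), for each $k\in P_0$ there is $z_k\in E(N_k)\subset E(\Sigma)$ such that, for all nonzero $v\in H^*$,

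$$v^Tz_k\ge\frac{\sqrt{v^TN_kv}}{\Gamma}\ge\frac{v^TN_kv}{\Gamma\sqrt{v^T\Sigma v}} .$$

The point $z:=d^{-1}\sum_{k\in P_0}\ell_kz_k$ lies in $E(\Sigma)$. Summing the inequalities with the same coefficients gives $v^Tz\ge\sqrt{v^T\Sigma v}/(2d\Gamma)$. ∎

Deleting index $k$ changes $\Sigma$ by $\Delta=\ell_k$. We cannot predict which frame will be refuted next, so we want all loads to be small. The next lemma achieves this by lowering weights. It is a block version of the reweighting theorem of Cohen et al. [5].

**Lemma 2.4** *Let $c>d/|P|$. Any weights $\lambda_k>0$ can be replaced by weights $0<\lambda_k'\le\lambda_k$ whose loads satisfy $\ell'_k\le c$, with $\ell'_k=c$ whenever $\lambda'_k<\lambda_k$.*

**Proof:** For $y\in\mathbb R^P$ with $y\ge0$, let

$$f(y):=\ln\det\Big(\sum_k\lambda_ke^{-y_k}M_k\Big)+c\sum_ky_k .$$

Every $M_k$ is positive definite, so the first term is at least a constant minus $d\min_ky_k$. Thus $f(y)\ge\text{const}+(c-d/|P|)\sum_ky_k$, and $f$ has a minimizer $y$. Set $\lambda'_k:=\lambda_ke^{-y_k}$. Then $\partial f/\partial y_k=c-\ell_k'$, and the first-order optimality conditions are exactly the assertions. ∎

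We call this operation *capping at $c$*. A deletion raises the loads of the remaining indices, and restoring a fixed cap might alter almost all the weights each time. We therefore use a range of caps and enforce the tighter ones less often. The idea of graded thresholds comes from the sparse tables of Itai, Konheim and Rodeh [8].

Start from a set $P$ of $\kappa\le K$ indices, and put

$$h:=1+\lfloor\log_2\min\{K,4d\}\rfloor,\quad \tau:=\frac{2d}{\kappa},\quad b:=\Big\lceil\frac{\kappa}{8d}\Big\rceil,\quad c_i:=\tau\Big(2-\frac ih\Big)\quad(0\le i\le h).$$

- *Update $0$* sets all weights to $1$ and caps at $c_h=\tau$.
- *Update $j\ge1$* deletes any $b$ indices from $P$ and then caps at $c_i$, where $2^i$ is the largest power of $2$ dividing $j$.

Only updates with $jb<\kappa/2$ will be performed. For these, $j<\min\{K,4d\}<2^h$, so $i\le h-1$ when $j\ge1$. Moreover $|P|>\kappa/2$, so every cap exceeds $d/|P|$ and Lemma 2.4 applies. After each update all loads are at most $2\tau$, and from one update to the next $\Sigma$ decreases in the Löwner order.

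**Lemma 2.5** *Let $Jb<\kappa/2$, and let $\Sigma^{(j)}$ be the matrix after update $j$. Whichever indices are deleted,*

$$\sum_{j=1}^J\Delta\big(\Sigma^{(j-1)},\Sigma^{(j)}\big)\le6h^2d .$$

**Proof:** For $c>0$ define the excess

$$\mathrm{ex}(c):=\sum_{k\in P}\max\{\ell_k-c,0\}=d-\sum_{k\in P}\min\{\ell_k,c\}.$$

An update whose cap is at most $c$ leaves $\mathrm{ex}(c)=0$.

An update $j\ge1$ whose cap is at least $c$ raises $\mathrm{ex}(c)$ by at most $bc$. To see this, consider an index that is not deleted. If its weight is unchanged, its load does not fall, because $\Sigma$ has decreased. If its weight is lowered, its new load equals the cap. In both cases $\min\{\ell_k,c\}$ does not fall. The $b$ deleted indices contributed at most $bc$ to the last sum above.

Now fix an update $j\ge1$, with cap $c_i$. The number $j-2^i$ is zero or divisible by $2^{i+1}$, so update $j-2^i$ left $\mathrm{ex}(c_{i+1})=0$. The following $2^i$ updates, ending with $j$, all have caps at least $c_i$. After update $j$ we therefore have

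$$\mathrm{ex}(c_{i+1})\le2^ib\,c_{i+1}\le2^{i+1}b\tau .$$

Let $U$ be the set of indices whose weights update $j$ lowers. Each of them ends with load $c_i=c_{i+1}+\tau/h$, so $|U|\le2^{i+1}bh$.

The matrix $\Sigma^{(j-1)}-\Sigma^{(j)}$ is dominated by the sum of the old terms $\lambda_kM_k$ over $U$ and the deleted indices. Their old loads are at most $2\tau$, so

$$\Delta\big(\Sigma^{(j-1)},\Sigma^{(j)}\big)\le2\tau(b+|U|)\le6\cdot2^ibh\tau .$$

For each of the $h$ values of $i$, at most $J/2^i$ of the updates $1,\dots,J$ have cap $c_i$. The total is thus at most $6h^2Jb\tau\le6h^2d$. ∎

We can now describe the method. It has a parameter $\Gamma\ge1$ and maintains a polyhedral cone $H\supset W$. Frame $k$ is *live* if $H$ is $\Gamma$-thick in $M_k$, and *dead* otherwise. Since $H$ only shrinks, a dead frame stays dead.

**Mixed-Frame Method with Parameter $\Gamma$**

(a) Set $H\leftarrow\{(w,\theta):\theta\ge0\}$.

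(b) *Begin a phase.* Let $P$ be the set of live frames and $\kappa:=|P|$. If $\kappa=0$, stop and report failure. Otherwise perform update $0$.

(c) Let $(\hat w,\hat\theta)$ be the centroid of $N(0,\Sigma)$ conditioned on $H$, and query $\hat x:=\hat w/\hat\theta$. If $\hat x\in S$, stop. Otherwise use the returned vector $a$ to set $H\leftarrow H\cap\{(w,\theta):a^Tw\ge\theta\,a^T\hat x\}$.

(d) If at least $\kappa/2$ of the frames that began the phase are dead, go to (b). Otherwise, while $P$ contains at least $b$ dead frames, perform the next update, deleting $b$ of them. Go to (c).

The cut in (c) preserves $W\subset H$. At every visit to (c), the set $P$ contains at most $b-1<\kappa/(8d)$ dead frames, each with load at most $2\tau=4d/\kappa$. Lemma 2.3 then shows that

$$H\text{ is }2d\Gamma\text{-thick in }\Sigma\text{ whenever a query is made.} \tag{8}$$

In particular $H$ has interior points. The centroid is one of them, so $\hat\theta>0$ and the query is well defined.

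**Theorem 2.1** *There is a deterministic algorithm which, given any $K$ frames and a separation oracle for a convex set $S$ with nonempty interior, solves (1) in*

$$O\big(n\ln(nG_*)\cdot\ln K\cdot\ln^2\min\{n,K\}\big)$$

*oracle calls. It requires no bound on $G_*$.*

**Proof:** Fix $\Gamma$ and put $\mu:=\ln(4d^2\Gamma)$. Suppose a phase makes at least $Q$ queries. Let $\Sigma_t,H_t$ be the matrix and cone at its $t$-th query, and put $\Phi_t:=\Phi(\Sigma_t,H_t)$. By (8) and (6),

$$0\le\Phi_t\le2+d\mu .$$

Let $t<Q$. If no update follows query $t$, then $\Sigma_{t+1}=\Sigma_t$. The cut passes through the centroid of a log-concave density, so Fact A gives

$$\Phi_{t+1}\ge\Phi_t-\ln(1-1/e)\ge\Phi_t+0.45 .$$

If updates do follow query $t$, we ignore the gain from the cut and apply (5) to $H_t$, which is thick in $\Sigma_t$ by (8):

$$\Phi_{t+1}\ge\Phi(\Sigma_{t+1},H_t)\ge\Phi_t-2-\mu\,\Delta(\Sigma_t,\Sigma_{t+1}).$$

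The second case occurs fewer than $4d$ times. By (4) and Lemma 2.5, its $\Delta$-terms sum to at most $6h^2d$. Therefore

$$0.45\,(Q-1-4d)-8d-6h^2d\mu\le2+d\mu .$$

As $d\ge2$ and $\mu\ge\ln16$, it follows that $Q\le25h^2d\mu$.

Each completed phase at least halves the number of live frames. So the method stops within $25h^2d\mu(1+\log_2K)$ calls, whatever the value of $\Gamma$. If $\Gamma\ge G_*$, then Lemma 2.1 and $W\subset H$ show that the best frame never dies, so the method stops with a point of $S$.

Finally, run the method with $\Gamma=(2d)^{2^i}$ for $i=0,1,2,\dots$ until it succeeds. Run $i$ has $\mu\le3\cdot2^i\ln(2d)$, and the last run has $2^i\ln(2d)\le\max\{\ln(2d),2\ln G_*\}$. The values of $\mu$ therefore sum to $O(\ln(nG_*))$. Since $h=O(\ln\min\{n,K\})$, the theorem follows. ∎

**Remark 2.1** *The theorem also applies to minimizing a convex function $f:\mathbb R^n\to\mathbb R$ with finite infimum $f^*$. Take $S=\{x:f(x)<f^*+\epsilon\}$ and use negative subgradients as cuts. These are valid until the first query that lies in $S$, so such a query occurs within the stated number of calls.*

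## 3 Lower Bounds on Complexity of (1) with Many Frames

It is natural to hope that one could first identify the right frame and then pay $O(n\ln(nG_*))$ only once. We show that this is impossible.

The construction splits the variables into $B$ blocks of very different magnitudes, in an unknown order. The oracle reveals whether a block is the largest one only after the algorithm has solved a search problem inside that block. For a wrong block this search problem is a decoy, and solving it is of no later use. Once the largest block is found, the same happens for the second largest, and so on. The algorithm thus solves on the order of $B^2$ search problems, each in about $n/B$ variables.

Within a block, the oracle reports the first wrongly guessed bit. This is a standard device for randomized lower bounds; see [3] and [13, Appendix A.4].

Fix integers $1\le B\le n/2$ and $m\ge1$, and a real number $0<\alpha\le1$. Put

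$$s:=\lfloor n/B\rfloor-1\ge\frac n{3B},\qquad V:=\exp(\alpha2^m),\qquad\varepsilon:=\frac{\alpha}{17BV}.$$

Block $g\in\{1,\dots,B\}$ consists of coordinates named $u_g,w_{g1},\dots,w_{gs}$. Given a permutation $\pi$ of the blocks and integers $t_{gj}\in\{0,\dots,2^m-1\}$, define $y\in\mathbb R^n$ by

$$u_g=\varepsilon^{i-1},\qquad w_{gj}=\varepsilon^{i-1}e^{\alpha t_{gj}}\qquad\text{for }g=\pi(i), \tag{9}$$

with any coordinates outside the blocks equal to $1$. The corresponding instance is

$$S(y):=\{x:\ e^{-\alpha/8}y_l\le x_l\le e^{\alpha/8}y_l\ \text{ for }l=1,\dots,n\}.$$

It contains the box $\{x:|x_l-y_l|\le\alpha y_l/16\text{ for all }l\}$.

**Lemma 3.1** *For every randomized algorithm there are a point $y$ of the form (9) and a separation oracle for $S(y)$ on which the expected number of calls is at least $nBm/24$. The oracle is a fixed function of the query point.*

**Proof:** Draw $\pi$ uniformly. Independently, for every stage $i\in\{1,\dots,B\}$, block $g$ and index $j$, draw a uniform $m$-bit integer $t^i_{gj}$. Define $y$ by (9) with $t_{gj}:=t^i_{gj}$ for $g=\pi(i)$. The other integers are the decoys.

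*The oracle.* On a query $\hat x$, go through the stages $i=1,\dots,B$ in order, stopping as soon as an inequality is returned. At stage $i$ put $\sigma:=\varepsilon^{i-1}$, and let $C_i$ be the set of blocks other than $\pi(1),\dots,\pi(i-1)$.

1. If $\hat u_g<\sigma/(2B)$ for all $g\in C_i$, return $\sum_{g\in C_i}u_g>\sigma/2$. Otherwise let $g$ be the least index in $C_i$ with $\hat u_g\ge\sigma/(2B)$.

2. For $j=1,\dots,s$, read the bits of $t^i_{gj}$, most significant first. Each bit selects the lower or upper half of a range of integers. Let $t_0$ be the largest integer of the lower half, and put $\beta:=\alpha(t_0+\frac12)$. The query *guesses* "lower" if $\hat w_{gj}\le e^\beta\hat u_g$, and "upper" otherwise. At the first wrong guess, return $f(x)>-\alpha\sigma/(8B)$, where
$$f(x):=\begin{cases}w_{gj}-e^{\beta+\alpha/4}u_g&\text{if the bit is "upper",}\\ e^{\beta-\alpha/4}u_g-w_{gj}&\text{if the bit is "lower".}\end{cases}$$

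3. If all $sm$ guesses are right, *test* whether $g=\pi(i)$. If not, return $u_g<\sigma/(2B)$. If so, the query has *passed* stage $i$.

A query that passes all stages receives a correct answer for $S(y)$, chosen by any fixed rule.

*Validity.* We check that each returned inequality fails at $\hat x$ and holds on $S(y)$.

In step 1, the sum is less than $\sigma/2$ at $\hat x$. On $S(y)$ all coordinates are positive and $u_{\pi(i)}\ge e^{-1/8}\sigma>\sigma/2$.

In step 2, a wrong guess together with $\beta\ge\alpha/2$ gives

$$f(\hat x)\le-\frac\alpha4\hat u_g\le-\frac{\alpha\sigma}{8B}.$$

Now let $x\in S(y)$. If $g=\pi(i)$, then $\ln(w_{gj}/u_g)$ is within $\alpha/4$ of $\alpha t^i_{gj}$. The latter lies at distance at least $\alpha/2$ from $\beta$, on the side given by the bit. Hence $f(x)\ge0$. If $g\ne\pi(i)$, then $g$ comes later in the order, so $0<u_g\le2\varepsilon\sigma$ and $0<w_{gj}\le2V\varepsilon\sigma$. Since $e^{\beta+\alpha/4}\le V$, we get

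$$f(x)\ge-2V\varepsilon\sigma=-\frac{2\alpha\sigma}{17B}>-\frac{\alpha\sigma}{8B}.$$

In step 3, the query has $\hat u_g\ge\sigma/(2B)$, while $u_g\le2\varepsilon\sigma<\sigma/(2B)$ on $S(y)$.

*Counting.* A successful query must pass all stages. Let $Q$ be the number of calls up to and including the first one that passes all stages. We may assume $\mathbb EQ<\infty$. Let $N$ be the number of distinct bits read during these calls. Up to the moment when stage $B$ is passed, all queries and answers are determined by the algorithm's own randomness, the bits read, and the outcomes of the tests. Call this information the history.

A bit read for the first time is uniform given the history, while its guess is determined by the history. It therefore ends the call with probability $1/2$. So each call reads at most $2$ new bits in conditional expectation, and summing over calls gives $\mathbb EN\le2\,\mathbb EQ$.

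From the time stage $i$ is first reached until it is first passed, $\pi(i)$ is uniform, given the history, on the blocks of $C_i$ not yet tested at that stage. Hence the number of distinct blocks tested at stage $i$, up to and including $\pi(i)$, is uniform on $\{1,\dots,B-i+1\}$. For each of these blocks $g$, all $sm$ bits of $t^i_{g1},\dots,t^i_{gs}$ have been read. Thus

$$\mathbb EN\ge sm\sum_{i=1}^B\frac{B-i+2}{2}\ge\frac{smB^2}4,\qquad\text{and so}\qquad\mathbb EQ\ge\frac{smB^2}{8}\ge\frac{nBm}{24}.$$

Some choice of $\pi$ and the $t^i_{gj}$ attains at least this average. ∎

**Theorem 3.1** *Let $G\ge(320n)^2$. There are $K$ frames, all with $\bar x=0$ and diagonal $L$, with the following property. For every randomized algorithm there is an instance with $G_*\le G$ on which the expected number of calls is*

$$\Omega\left(n\ln G\cdot\min\left\{n,\frac{\ln K}{\ln\ln4K}\right\}+n\ln K\right).$$

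**Proof:** Let $B$ be the largest integer with $B\le n/2$ and $B!\le K$. Put

$$p:=\Big\lfloor\log_2\frac G{160n}\Big\rfloor,\qquad q:=\Big\lfloor\frac1n\log_2\frac K{B!}\Big\rfloor,\qquad\alpha:=2^{-p},\qquad m:=p+q .$$

The assumption on $G$ gives $p\ge\frac12\log_2G\ge1+\log_2n$.

For each $y$ of the form (9), take the frame $(0,L)$ whose diagonal is obtained from $y$ by replacing every factor $e^{\alpha t_{gj}}$ with $e^{\lfloor\alpha t_{gj}\rfloor}$. Since $0\le\alpha t_{gj}<2^q$, there are at most $B!\,2^{qn}\le K$ such frames. Repeat one if necessary to obtain exactly $K$.

All coordinates of $L^{-1}y$ lie in $[1,e)$. In this frame, $S(y)$ therefore satisfies (2) with $r=\alpha/16$ and $R=3\sqrt n$. It follows that $G_*\le160n\,2^p\le G$. Lemma 3.1 now gives the lower bound $nB(p+q)/24$, and it remains to estimate $B$.

If $B=\lfloor n/2\rfloor$, then $B\ge n/3$, and

$$\log_2K\le n(q+1)+\log_2B!\le n(q+1+\log_2n)\le3B(p+q).$$

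Otherwise $K<(B+1)!\le(B+1)^B$. Here $B+1\le n$, and also $B+1\le\log_2(4K)$ because $2^{B-1}\le B!\le K$. Hence

$$B\ge\frac{\ln K}{\ln\min\{n,\log_24K\}}\qquad\text{and}\qquad\log_2K\le B\log_2n\le Bp . \tag{10}$$

In both cases $nB(p+q)$ is at least a constant multiple of each of the two terms in the theorem. ∎

Let $T(n,K,G)$ be the least number such that, for every list of $K$ frames, some deterministic algorithm solves all instances with $G_*\le G$ in that many calls.

**Corollary 3.1** *Let $G\ge(320n)^2$, and put $T_0:=n\ln G\cdot\min\{n,\ln K\}+n\ln K$. Then*

$$\Omega(T_0/\ln n)\le T(n,K,G)\le O(T_0\ln^2n).$$

*If moreover $K\ge\lfloor n/2\rfloor!$, then $T(n,K,G)=\Theta(n^2\ln G+n\ln K)$.*

**Proof:** For the upper bound, use Theorem 2.1 when $\ln K\le n$ and Proposition 2.1 otherwise. The preceding proof gives the lower bound $\Omega(nB\ln G+n\ln K)$, where either $B\ge n/3$ or, by (10), $B\ge\ln K/\ln n$. If $K\ge\lfloor n/2\rfloor!$, then $B=\lfloor n/2\rfloor$ and this lower bound matches Proposition 2.1. ∎

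Freund and Vera observe that their complexity bound changes when the unit of length changes. Our last result lets every variable have its own unknown unit. Let $\mathcal V^{R,\delta}$ be the collection of convex sets $S\subset\mathbb R^n$ for which there is a point $y$ with

$$1/R\le|y_l|\le R\ \text{ for all }l\qquad\text{and}\qquad\{x:|x_l-y_l|\le\delta|y_l|\text{ for all }l\}\subset S .$$

Such a set has a solution that survives floating-point rounding with relative precision $\delta$.

**Theorem 3.2** *Let $R\ge e$ and $0<\delta\le\min\{1/n,2^{-12}\}$. The worst-case number of calls needed to solve (1) over $\mathcal V^{R,\delta}$ is*

$$\Theta\left(\min\left\{n\ln\frac R\delta,\ \ n^2\ln\frac{\ln R}\delta\right\}\right),$$

*both for deterministic algorithms and, in expectation, for randomized ones.*

**Proof:** Write $\rho:=\ln R\ge1$ and $\omega:=\ln(1/\delta)$.

The two upper bounds come from known methods. The box lies in $[-2R,2R]^n$ and has volume at least $(2\delta/R)^n$. By Fact A, the method of centers of gravity started from that cube makes $O(n\ln(R/\delta))$ calls. Alternatively, apply Proposition 2.1 to the product measure under which each $x_l$ has a uniform sign and $\ln|x_l|$ is uniform on $[-2\rho,2\rho]$. The box has measure at least $(\delta/(8\rho))^n$, which gives $O(n^2\ln(\rho/\delta))$ calls.

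For the lower bound, apply Lemma 3.1 with

$$\alpha:=16\delta,\qquad B:=\min\left\{\Big\lfloor\frac n2\Big\rfloor,\Big\lceil\frac\rho{4\omega}\Big\rceil\right\},\qquad m:=\Big\lfloor\log_2\frac{\rho}{32B\delta}\Big\rfloor .$$

We have $B\le\rho$: this is clear if $B=1$, and otherwise $B\le\rho/(2\omega)$. Thus $\rho/(B\delta)\ge1/\delta\ge2^{12}$. Using also $B\delta\le1$, we obtain

$$m\ge\log_2\frac{\rho}{B\delta}-6\ge\frac12\log_2\frac\rho{B\delta}\ge\frac12\max\{\omega,\ln\rho\}. \tag{11}$$

Next we check that the instances belong to $\mathcal V^{R,\delta}$. By the choice of $m$, $\ln V\le\rho/(2B)$. Therefore

$$\ln\frac1\varepsilon\le\frac\rho{2B}+\ln\frac n\delta\le\frac\rho{2B}+2\omega .$$

Since $B-1\le\rho/(4\omega)$, it follows that $(B-1)\ln(1/\varepsilon)\le\rho$. So all coordinates of $y$ lie in $[\varepsilon^{B-1},V]\subset[1/R,R]$. The set $S(y)$ contains the required box because $\delta=\alpha/16$.

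If $B=\lfloor n/2\rfloor$, then (11) gives $nBm=\Omega(n^2(\omega+\ln\rho))$. Otherwise $B\omega\ge\max\{\omega,\rho/4\}$, and (11) gives $nBm=\Omega(n(\omega+\rho))$. ∎

The quantities $\ln(R/\delta)$ and $\ln(\delta^{-1}\ln R)$ are, up to constants, the word lengths needed to write a coordinate in fixed-point and in floating-point form. A fixed-point bit thus costs a constant number of calls and a floating-point bit costs on the order of $n$. No algorithm improves on the cheaper of the two by more than a constant factor.

## 4 Discussion and Further Questions

### 4.1 On the Remaining Gap

We have not determined the exact power of the logarithm. For $K\le n$ and $G\ge(320n)^2$, the worst-case overhead lies between $\Omega(\ln K/\ln\ln4K)$ and $O(\ln^3K)$. Two of the three logarithms in the upper bound come from Lemma 2.5. In the online labeling problem, on which that schedule is modeled, a squared logarithm is optimal for deterministic algorithms with linearly many labels [4]. We have no reduction from that problem to ours, so a different method may do better.

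### 4.2 On Arithmetic Cost

Our bounds count oracle calls only. Each internal step of the mixed-frame method is nevertheless of a familiar kind. By (3), testing whether a frame is live is a convex quadratic program. Capping is a smooth convex minimization. The query point comes from the centroid of a log-concave density, which can be approximated by sampling [2, 11]. We have not analyzed the effect of inexact computation. It would be of interest to combine the bound of Theorem 2.1 with an arithmetic cost per frame comparable to that of the single-frame methods in [9, 13].
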